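# Sharp stability with respect to the conductivity law for optimal control of quasilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a locally optimal control of a quasilinear parabolic PDE with mixed boundary conditions reacts to a change of the conductivity law $\xi(u)$. The reference law is locally Lipschitz and the reference control satisfies a quadratic growth condition. The perturbed laws are only measurable, with fixed positive bounds. We prove Lipschitz stability in $L^\infty$, and Hölder stability with exponent $p/(p+1)$ in $L^p$ and $1/2$ in $W^{-1,\infty}$. For $1<p<\infty$ the $L^p$ rate is attained if and only if the optimal state has a plateau that is active in a precise sense. Under quantitative conditions on the level sets and the regularity of the optimal solution, the exponents increase along two sharp scales, up to Lipschitz stability in $W^{-1,\infty}$.

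*Key words and phrases.* Optimal control, quasilinear parabolic equation, stability analysis, level sets, maximal parabolic regularity.

## 1. Introduction

This article asks in which sense the nonlinearity of a quasilinear parabolic equation must be known in order to determine an optimal control. We have two aims. The first is an error bound that does not involve derivatives of the nonlinearity. The second is to find the property of the optimal state that decides whether this bound can be improved. The model problem is

$$\text{Minimize } J(u,q):=\tfrac12\|u-\hat u\|^2_{L^2((0,T)\times\Omega)}+\tfrac\lambda2\|q\|^2_{L^2(\Lambda,\varrho)},\tag{1.1a}$$

$$\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=Bq\ \text{ in }(0,T)\times\Omega,\qquad u(0)=u_0,\tag{1.1b}$$

$$q\in Q_{ad},\tag{1.1c}$$

in two or three dimensions, with a bounded elliptic matrix $\mu(x)$ and mixed boundary conditions. In heat conduction the law $\xi$ is measured, and one computes with a fit or a table $\tilde\xi$. This may be discontinuous, and it may be close to $\xi$ only on average.

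Second order conditions for (1.1) are due to Bonifacius and Neitzel [5]; see [7, 13] for related problems. For equi-Lipschitz perturbations, [5, Theorems 5.2 and 5.4] bound the error in the control by

$$\|\tilde\xi-\xi\|_\infty^{1/2}\qquad\text{and, for }\tilde\xi\in C^1,\text{ by}\qquad\|\tilde\xi-\xi\|_\infty+\|\tilde\xi'-\xi'\|_\infty .\tag{1.2}$$

To our knowledge these are the best available estimates. The abstract bound [11, Theorem 2.5] for learned state equations also involves the error of a derivative, while [16] compares quasilinear problems with their linearizations near a stationary state. The dependence of the *state* on the law is classical [3, 10]. The Kirchhoff transformation and level sets of the optimal state appear in [8, 9], in the study of optimality conditions for nonsmooth elliptic problems.

Suppose that $\xi$ is locally Lipschitz and that quadratic growth holds at the control $\bar q$. For all measurable $\tilde\xi$ within fixed positive bounds, we show that the perturbed optimal controls in a neighborhood of $\bar q$ satisfy

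$$\|\tilde q-\bar q\|_{L^2(\Lambda,\varrho)}\le c\min\Big\{\|\tilde\xi-\xi\|_{L^\infty},\ \|\tilde\xi-\xi\|_{L^p}^{p/(p+1)},\ \|\tilde\xi-\xi\|_{W^{-1,\infty}}^{1/2}\Big\};\tag{1.3}$$

see Theorem 4.3. Thus both the square root and the derivative in (1.2) can be dropped. This fails for perturbations that also depend on $x$ (Example 6.4).

Whether (1.3) can be improved depends on the level sets of the optimal state $\bar u$.

- If $\bar u$ has an *active plateau* (Definition 5.1), all rates in (1.3) are attained. Otherwise the error is of smaller order than the $L^p$ bound for every $1<p<\infty$ (Theorem 5.2).
- If the sets $\{|\bar u-a|\le r\}$ have weighted measure $O(r^\gamma)$ with $0<\gamma\le1$, and $p>1+\gamma$, the $L^p$ exponent becomes $p/(p+1-\gamma)$ (Theorem 5.3).
- If $\partial_t\bar u\in L^4(0,T;L^2)$ and $\nabla\bar u$ satisfies a nondegeneracy condition of order $0<\theta\le1$, the $W^{-1,\infty}$ exponent becomes $1/(2-\theta)$ (Theorem 5.5).

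The last two exponents are optimal for all $\gamma,\theta\in(0,1)$. In three dimensions, $\theta=1$ holds for sufficiently regular problems with homogeneous boundary data and uniformly nondegenerate critical points of $\bar u$ (Corollary 5.6). Lipschitz stability then needs two derivatives fewer than in (1.2).

The proofs start from the adjoint equation in nondivergence form, as in the duality method for filtration equations [19]. Maximal parabolic regularity reduces the perturbation of the objective to a single weighted integral of $h(u)$, where $h'=\tilde\xi-\xi$. We balance the modulus of continuity of this integral against quadratic growth, an idea familiar from [6, Section 4.4] and [14]. Section 5.3 also uses a relative form of the energy in [1], and an integration by parts that is standard for image measures [4].

Section 2 lists the assumptions, and Section 3 treats the state equation. Estimate (1.3) is proved in Section 4 and refined in Section 5. Section 6 contains the examples showing sharpness. The regularity result is proved in the appendix.

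## 2. Notation and assumptions

**2.1. Notation.** Let $I=(0,T)$ and $\Omega_T=I\times\Omega$. Integrals without a domain are over $\Omega_T$. The space $W_D^{1,p}$ is the closure in $W^{1,p}(\Omega)$ of the smooth functions vanishing near the Dirichlet boundary, and $W_D^{-1,p}=(W_D^{1,p'})^*$. We put $V=W^{1,2}_D$, $A=-\nabla\cdot\mu\nabla\colon V\to V^*$, and

$$W=W^{1,2}(I;V^*)\cap L^2(I;V),\qquad \mathcal E=L^\infty(I;L^2)\cap L^2(I;V),$$

$$Y=L^{8/3}(I;L^4),\qquad Z=L^{4/3}(I;L^2).$$

In dimension at most three we have

$$\|y\|_{L^4}\le c\|y\|_{L^2}^{1/4}\|y\|_V^{3/4}.\tag{2.1}$$

Hence $\mathcal E\hookrightarrow Y\hookrightarrow L^2(\Omega_T)\hookrightarrow Z$. Moreover, $\|y_1y_2\|_Z\le\|y_1\|_Y\|y_2\|_Y$ and $Z^*=L^4(I;L^2)$. We write $\|\cdot\|_\Lambda$ for the norm of $L^2(\Lambda,\varrho)$ and $\|\cdot\|_p$ for that of $L^p(\mathbb R)$. Constants $c$ never depend on the perturbed law.

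**2.2. Assumptions.** The following hold throughout.

**Assumption 1.** *The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with Neumann boundary $\Gamma_N$, and $\Omega\cup\Gamma_N$ is Gröger regular with volume-preserving charts, as in [5, Assumption 1]. The real matrix $\mu$ is measurable, bounded and uniformly elliptic.*

**Assumption 2.** *The law $\xi\colon\mathbb R\to\mathbb R$ is Lipschitz on bounded sets, and $0<\xi_\bullet<\inf\xi\le\sup\xi<\xi^\bullet$. The set $\Xi$ of perturbed laws consists of all Borel functions $\mathbb R\to[\xi_\bullet,\xi^\bullet]$.*

**Assumption 3.** *The measure $\varrho$ is finite, and $Q_{ad}=\{q:q_a\le q\le q_b\}$ with $q_a\le q_b$ in $L^\infty(\Lambda,\varrho)$. The operator $B\colon L^2(\Lambda,\varrho)\to L^2(I;V^*)$ is linear and bounded. For some finite $p_0>d$ and $s_0>2p_0/(p_0-d)$, the set $BQ_{ad}$ is bounded in $L^{s_0}(I;W_D^{-1,p_0})$ and $u_0\in W_D^{1,p_0}$. Finally, $\hat u\in L^4(I;L^2)$ and $\lambda>0$.*

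We show below that (1.1b) has a unique solution $S(q)$ for $q\in Q_{ad}$. Set $j(q)=J(S(q),q)$.

**Assumption 4.** *The control $\bar q\in Q_{ad}$, with state $\bar u=S(\bar q)$, satisfies for some $\delta,r_0>0$*

$$j(q)\ge j(\bar q)+\tfrac\delta2\|q-\bar q\|_\Lambda^2\qquad\text{for all }q\in Q_{ad}\text{ with }\|q-\bar q\|_\Lambda\le r_0 .$$

**Remark 2.1.** For finite $\varrho$, the hypotheses of [5] imply Assumptions 1–3. Assumption 4 then follows from the second order sufficient condition by [5, Theorem 4.12]. We do not need the $W^{1,p}$ isomorphism property [5, Assumption 3]. Our assumptions also admit Neumann controls distributed over $I\times\Gamma_N$ in three dimensions.

## 3. The state equation with a measurable law

**3.1. Existence and compactness.** For $\tilde\xi\in\Xi$ let $\tilde\Phi(s)=\int_0^s\tilde\xi$, and define $\Phi$ from $\xi$ in the same way. A *$\tilde\xi$-state* for $q\in Q_{ad}$ is a function $u\in W$ with

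$$\partial_tu+A\tilde\Phi(u)=Bq,\qquad u(0)=u_0.\tag{3.1}$$

Since $\nabla\tilde\Phi(u)=\tilde\xi(u)\nabla u$, this is (1.1b) for the law $\tilde\xi$.

**Proposition 3.1.** *For each $\tilde\xi\in\Xi$ and $q\in Q_{ad}$ there is a state. All these states lie in one compact set $\mathcal U\subset C(\overline{\Omega_T})$. If $q_n\rightharpoonup q$ and $\tilde\Phi_n\to\tilde\Phi$ locally uniformly, any sequence of associated states has a subsequence converging uniformly to a $\tilde\xi$-state for $q$.*

*Proof.* Let $\mathbf a(t,x)$ be measurable, bounded and elliptic. By [17, Theorem 2.13], the solution of $\partial_tw-\nabla\cdot\mathbf a\nabla w+w=f$, $w(0)=0$, satisfies

$$\|w\|_{C^\alpha(\Omega_T)}\le c\|f\|_{L^{s_0}(I;W_D^{-1,p_0})},$$

where $\alpha>0$ and $c$ depend on $\mathbf a$ only through its ellipticity bounds. Apply this to $w=e^{-t}(u-u_0)$ and $\mathbf a=\tilde\xi(u)\mu$. Together with the energy estimate, it bounds all states in $C^\alpha(\Omega_T)\cap W$.

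In the situation of the last assertion, a subsequence of the states $u_n$ therefore converges to some $u$, uniformly and weakly in $W$. Then $\tilde\Phi_n(u_n)\to\tilde\Phi(u)$ uniformly and weakly in $L^2(I;V)$, so $u$ solves (3.1).

For continuous $\tilde\xi$, the same bounds give a state by freezing the coefficient and applying Schauder's theorem in $C(\overline{\Omega_T})$. The general case follows by mollifying $\tilde\xi$. □

Fix $M$ with $|u|\le M-1$ for all $u\in\mathcal U$. Values of a law outside $[-M,M]$ do not affect its states, so **we always take $\tilde\xi=\xi$ outside $[-M,M]$.** We write

$$h=\tilde\Phi-\Phi,\qquad \varepsilon=\|h\|_\infty .$$

Since $h(0)=0$, the number $\varepsilon$ is equivalent to the $W^{-1,\infty}(-M,M)$ norm of $\tilde\xi-\xi$. Also $\varepsilon\le c\|\tilde\xi-\xi\|_p\le c$.

**3.2. Duality estimates.** Let $D_\tau$ be the domain of $A^*$ in $L^\tau(\Omega)$. The next lemma is proved in Appendix A.

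**Lemma 3.2.** *Let $\mathcal B\subset C(\overline{\Omega_T})$ be a compact set of functions $b\ge\xi_\bullet$, and let $\sigma,\tau\in(1,\infty)$. For $b\in\mathcal B$ and $f\in L^\sigma(I;L^\tau)$, the problem*

$$-\partial_tz+bA^*z=f,\qquad z(T)=0,\tag{3.2}$$

*has a unique solution in $W^{1,\sigma}(I;L^\tau)\cap L^\sigma(I;D_\tau)$. Its norm is at most $c\|f\|_{L^\sigma(I;L^\tau)}$, uniformly in $b$.*

**Lemma 3.3.** *Let $b\in\mathcal B$, $e\in W$ and $k\in L^\infty(\Omega_T)$ satisfy $be+k\in L^2(I;V)$ and*

$$\partial_te+A(be+k)=B\eta,\qquad e(0)=0.$$

*For $f\in L^2(\Omega_T)$ and $z$ from (3.2),*

$$\int fe=\int_I\langle B\eta,z\rangle-\int kA^*z.\tag{3.3}$$

*Moreover, $\|e\|_X\le c(\|\eta\|_\Lambda+\|k\|_X)$ for $X\in\{Y,L^2(\Omega_T)\}$.*

*Proof.* Testing with $z\in W$ and integrating by parts in time gives (3.3). For bounded $f$, Lemma 3.2 yields $\|A^*z\|_{X^*}\le c\|f\|_{X^*}$. The solutions for the different exponents agree because $D_2\subset D_{4/3}$. The energy estimate for $-\partial_tz+A^*z=f+(1-b)A^*z$ now gives

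$$\|z\|_{\mathcal E}^2\le c\|f\|_{X^*}\|z\|_X\le c\|f\|_{X^*}\|z\|_{\mathcal E}.$$

Insert both bounds in (3.3) and take the supremum over $f$. □

We use the compact set

$$\mathcal B=\Big\{\int_0^1\xi(u_1+s(u_2-u_1))\,ds:\ u_1,u_2\in\mathcal U\Big\}.$$

For $u_1,u_2\in\mathcal U$ we have $\Phi(u_2)-\Phi(u_1)=b(u_2-u_1)$ with $b\in\mathcal B$. Lemma 3.3 therefore shows that $\xi$-states are unique. The same argument works for every continuous law. For discontinuous laws we do not need uniqueness.

Let $z_f$ solve (3.2) with $b=\xi(\bar u)$. The *linearized state* $v_\eta\in L^2(\Omega_T)$ is defined by

$$\int fv_\eta=\int_I\langle B\eta,z_f\rangle\qquad\text{for all }f\in L^2(\Omega_T).$$

The embedding $D_2\hookrightarrow V$ is compact, since $V\hookrightarrow L^2$ is compact and $\|z\|_V^2\le c\|z\|_{D_2}\|z\|_{L^2}$. By the Aubin–Lions lemma, $f\mapsto z_f$ is compact into $L^2(I;V)$. Hence $\eta\mapsto v_\eta$ is compact into $L^2(\Omega_T)$.

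Finally, put $R(e)=\Phi(\bar u+e)-\Phi(\bar u)-\xi(\bar u)e$. For arguments in a bounded range,

$$|R(e_1)-R(e_2)|\le c(|e_1|+|e_2|)|e_1-e_2|.\tag{3.4}$$

**Proposition 3.4.** *Every $\tilde\xi$-state $\tilde u$ for $q=\bar q+\eta\in Q_{ad}$ satisfies*

$$\|\tilde u-S(q)\|_X\le c\|h(\tilde u)\|_X\le c\varepsilon,\qquad X\in\{Y,L^2(\Omega_T)\},\tag{3.5}$$

$$\|\tilde u-\bar u\|_Y\le c(\|\eta\|_\Lambda+\varepsilon),\tag{3.6}$$

$$\|\tilde u-\bar u-v_\eta\|_Z\le c(\|\eta\|_\Lambda^2+\varepsilon).\tag{3.7}$$

*Proof.* The first two estimates follow from Lemma 3.3 with $k=h(\tilde u)$. For the third, let $e=\tilde u-\bar u$ and use (3.3) with

$$b=\xi(\bar u),\qquad k=R(e)+h(\tilde u).\tag{3.8}$$

By Lemma 3.2, $|\int f(e-v_\eta)|=|\int kA^*z_f|\le c\|k\|_Z\|f\|_{Z^*}$. Since $\|k\|_Z\le c(\|e\|_Y^2+\varepsilon)$, the claim follows from (3.6). □

## 4. The perturbed optimal control problem

We localize as in [5, Section 5] and consider

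$$\text{Minimize }J(u,q)\text{ over }q\in Q_{ad}\text{ with }\|q-\bar q\|_\Lambda\le r_0\text{ and }\tilde\xi\text{-states }u\text{ for }q.\tag{$\tilde P$}$$

Solutions exist by Proposition 3.1. From now on, $(\tilde u,\tilde q)$ denotes any solution, and $\check u$ is any $\tilde\xi$-state for $\bar q$.

**4.1. Expansion of the objective.** The adjoint state is $\bar z=z_{\bar u-\hat u}$. We set

$$m=A^*\bar z,\qquad j'(\bar q)\eta=(\lambda\bar q+B^*\bar z,\eta)_{L^2(\Lambda,\varrho)}.$$

Although $\mu$ is only measurable, $m$ is a function. Indeed, $m\in Z^*$ by Lemma 3.2.

**Lemma 4.1.** *For $q=\bar q+\eta\in Q_{ad}$ and every $\tilde\xi$-state $u$ for $q$,*

$$|j(q)-j(\bar q)-j'(\bar q)\eta|\le c\|\eta\|_\Lambda^2,\tag{4.1}$$

$$\Big|J(u,q)-j(q)+\int m\,h(u)\Big|\le c\varepsilon(\varepsilon+\|\eta\|_\Lambda).\tag{4.2}$$

*Proof.* Let $e=u-\bar u$. Expanding the squares and using (3.3) with (3.8) and $f=\bar u-\hat u$ gives

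$$J(u,q)-j(\bar q)=j'(\bar q)\eta+\tfrac\lambda2\|\eta\|_\Lambda^2+\int\big(\tfrac12e^2-mR(e)\big)-\int m\,h(u).$$

For $h=0$ this proves (4.1), by (3.4) and (3.6). Now subtract the identity for $h=0$, in which $e$ is replaced by $e_0=S(q)-\bar u$. By (3.4), the left-hand side of (4.2) is at most $c(\|e\|_Y+\|e_0\|_Y)\|e-e_0\|_Y$. Apply (3.5) and (3.6). □

**Lemma 4.2.** *It holds*

$$\tfrac\delta4\|\tilde q-\bar q\|_\Lambda^2\le\tfrac12\big(j(\tilde q)-j(\bar q)\big)\le\int m\,[h(\tilde u)-h(\check u)]+c\varepsilon^2.\tag{4.3}$$

*Proof.* Apply (4.2) to both sides of $J(\tilde u,\tilde q)\le J(\check u,\bar q)$. Young's inequality and Assumption 4 absorb the term $c\varepsilon\|\tilde q-\bar q\|_\Lambda$. □

**4.2. The general stability estimate.** We measure the perturbation by

$$\mathfrak d=\inf\Big\{r>0:\ \Big|\int_a^b(\tilde\xi-\xi)\Big|\le r^2\ \text{ whenever }|a-b|\le r\Big\}.$$

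By Hölder's inequality, for $1\le p<\infty$,

$$\mathfrak d\le\min\big\{\|\tilde\xi-\xi\|_\infty,\ \|\tilde\xi-\xi\|_p^{p/(p+1)},\ \sqrt{2\varepsilon}\big\}.$$

The next theorem therefore contains (1.3).

**Theorem 4.3.** *For every $\tilde\xi\in\Xi$ and every solution of $(\tilde P)$,*

$$\|\tilde q-\bar q\|_\Lambda+\|\tilde u-\bar u\|_Y\le c\,\mathfrak d,\qquad j(\tilde q)-j(\bar q)\le c\,\mathfrak d^2 .$$

*In particular, for small $\mathfrak d$ the pair $(\tilde u,\tilde q)$ is a local solution of (1.1) with the law $\tilde\xi$.*

*Proof.* Let $r$ be admissible in the definition of $\mathfrak d$. Dividing an interval into pieces of length at most $r$ gives $|h(a)-h(b)|\le r|a-b|+r^2$. Passing to the infimum, we obtain

$$|h(a)-h(b)|\le\mathfrak d|a-b|+\mathfrak d^2.$$

As $\mathfrak d\le\xi^\bullet$, this implies $\varepsilon\le c\mathfrak d$. By (3.6), the right-hand side of (4.3) is at most $c\mathfrak d(\|\tilde q-\bar q\|_\Lambda+\mathfrak d)$, and the estimates follow. For small $\mathfrak d$ the constraint $\|q-\bar q\|_\Lambda\le r_0$ is inactive. □

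## 5. Stability and the level sets of the optimal state

**5.1. Plateaus.** Assumption 4 and (4.1) imply $j'(\bar q)(q-\bar q)\ge0$ for $q\in Q_{ad}$. The critical cone $C_{\bar q}$ consists of all $\eta\in L^2(\Lambda,\varrho)$ such that $j'(\bar q)\eta=0$, $\eta\ge0$ where $\bar q=q_a$, and $\eta\le0$ where $\bar q=q_b$.

**Definition 5.1.** A level set $\{\bar u=a\}$ is an *active plateau* if there are $\eta\in C_{\bar q}$ and $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ with

$$\int_{\{\bar u=a\}}m\,\psi(v_\eta)\ne0.$$

Such a set has positive measure. A sufficient condition is that $\int_{\{\bar u=a\}}m\,v_\eta\neq0$ for some $\eta\in C_{\bar q}$.

**Theorem 5.2.** *(i) Suppose that $\bar u$ has an active plateau. For small $r>0$ there are laws $\xi_r\in\Xi$, with $\xi_r-\xi$ smooth and equi-Lipschitz, such that*

$$\|\xi_r-\xi\|_p\le cr^{1+1/p}\quad(1\le p\le\infty),\qquad \varepsilon\le cr^2,$$

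*and every solution of $(\tilde P)$ for $\tilde\xi=\xi_r$ satisfies $\|\tilde q-\bar q\|_\Lambda\ge r/c$.*

*(ii) Suppose that $\bar u$ has no active plateau, and let $1<p<\infty$. Then, uniformly over $\Xi$ and the solutions of $(\tilde P)$,*

$$\|\tilde q-\bar q\|_\Lambda=o\big(\|\tilde\xi-\xi\|_p^{p/(p+1)}\big)\qquad\text{as }\|\tilde\xi-\xi\|_p\to0.$$

*Proof.* *Step 1: Proof of (i).* Take $a,\eta,\psi$ from Definition 5.1. Let $P$ be the pointwise projection onto $Q_{ad}$, and put $\eta_k=k(P(\bar q+\eta/k)-\bar q)$. These directions satisfy the sign conditions, $|\eta_k|\le|\eta|$, and $\eta_k\to\eta$. They are critical because $(\lambda\bar q+B^*\bar z)\eta=0$ almost everywhere. Replacing $\eta$ by some $\eta_k$, we may assume that $\bar q+r\eta\in Q_{ad}$ for small $r$.

By (4.1), $j(\bar q+r\eta)\le j(\bar q)+c_1r^2$. Multiply $\psi$ by a constant so that $\int_{\{\bar u=a\}}m\psi(v_\eta)>c_1$, and set

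$$h_r(s)=r^2\psi\big((s-a)/r\big),\qquad\xi_r=\xi+h_r'.$$

For small $r$ we have $h_r(0)=0$, and $\xi_r$ has the stated regularity and size.

Suppose that $q_r\in Q_{ad}$ and $(q_r-\bar q)/r\to\zeta$ in $L^2(\Lambda,\varrho)$ along a sequence $r\to0$. Let $u_r$ be a $\xi_r$-state for $q_r$. By (3.7), $(u_r-\bar u)/r\to v_\zeta$ in measure. Since $\psi$ has compact support, $r^{-2}h_r(u_r)$ converges to $\mathbf 1_{\{\bar u=a\}}\psi(v_\zeta)$, boundedly and in measure. Thus (4.2) gives

$$r^{-2}\big(J(u_r,q_r)-j(q_r)\big)\to-\int_{\{\bar u=a\}}m\,\psi(v_\zeta).$$

With $q_r=\bar q+r\eta$, we see that the minimum of $(\tilde P)$ is at most $j(\bar q)-c_2r^2$ for some $c_2>0$ and all small $r$. If solutions satisfied $\|\tilde q-\bar q\|_\Lambda=o(r)$ along a sequence, the case $\zeta=0$ would bound this minimum below by $j(\bar q)-o(r^2)$. This is a contradiction.

*Step 2: Rescaling for (ii).* Consider laws with $0<r_n:=\|h_n'\|_p^{p/(p+1)}\to0$, and note that $\varepsilon_n=o(r_n)$. By Theorem 4.3, $\eta_n=(\tilde q_n-\bar q)/r_n$ is bounded. It suffices to prove $\|\eta_n\|_\Lambda\to0$ along any subsequence with a weak limit $\eta$.

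Theorem 4.3 and (4.1) give $0\le j'(\bar q)\eta_n\le cr_n$. The sign conditions are weakly closed, so $\eta\in C_{\bar q}$. By (3.7) and the compactness of $\eta\mapsto v_\eta$,

$$(\tilde u_n-\bar u)/r_n\to v_\eta,\qquad(\check u_n-\bar u)/r_n\to0\qquad\text{in }Z.$$

Put $\psi_n(a,s)=r_n^{-2}(h_n(a+r_ns)-h_n(a))$. By the choice of $r_n$,

$$|\psi_n(a,s)-\psi_n(a,s')|\le|s-s'|^{1/p'},\qquad\psi_n(a,0)=0.$$

Since $\int|m||y|^{1/p'}\le c\|y\|_Z^{1/p'}$, dividing (4.3) by $r_n^2$ yields

$$\tfrac\delta4\|\eta_n\|_\Lambda^2\le\int m\,\psi_n(\bar u,v_\eta)+o(1).\tag{5.1}$$

The integrand is dominated by $|m||v_\eta|^{1/p'}\in L^1(\Omega_T)$.

*Step 3: The integral tends to zero.* At most countably many level sets of $\bar u$ have positive measure. None is active, so on each of them the image of the signed measure $m\,dx\,dt$ under $v_\eta$ is concentrated at $0$. These sets contribute nothing to (5.1).

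Let $G$ be the complement of their union, and let $\nu$ be the image of $\mathbf 1_G|m|\,dx\,dt$ under $\bar u$. This finite measure has no atoms. For fixed $N$, the functions $\kappa_n(s)=\nu([s-Nr_n,s+Nr_n])$ therefore satisfy $\|\kappa_n\|_\infty\to0$ and $\|\kappa_n\|_1\le cNr_n$. By Fubini's theorem and Hölder's inequality,

$$\int_{G\cap\{|v_\eta|\le N\}}|m\,\psi_n(\bar u,v_\eta)|\le r_n^{-2}\int_{\mathbb R}|h_n'|\kappa_n\le cN^{1/p'}\|\kappa_n\|_\infty^{1/p}\to0.$$

By domination, the integral over $G\cap\{|v_\eta|>N\}$ tends to zero as $N\to\infty$, uniformly in $n$. □

**5.2. Thin level sets.** The following quantitative result needs no additional smoothness.

**Theorem 5.3.** *Let $\gamma\in(0,1]$ and $1+\gamma<p<\infty$. Suppose that*

$$\int_{\{|\bar u-a|\le r\}}|m|\le cr^\gamma\qquad\text{for all }a\in\mathbb R,\ r>0.\tag{5.2}$$

*Then $\|\tilde q-\bar q\|_\Lambda\le c\|\tilde\xi-\xi\|_p^{p/(p+1-\gamma)}$ for all $\tilde\xi\in\Xi$.*

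*Proof.* We may assume that $r:=\|\tilde q-\bar q\|_\Lambda+\varepsilon>0$. Define

$$H(a)=\int_{\mathbb R}|h'(s)|^p\big(1+|s-a|/r\big)^{1-p}\,ds.$$

Fubini's theorem, a dyadic decomposition and (5.2) give

$$\int|m|H(\bar u)\le c\|h'\|_p^p\sum_{k\ge0}2^{k(1-p)}(2^kr)^\gamma\le c\|h'\|_p^p\,r^\gamma .$$

Let $e$ be $\tilde u-\bar u$ or $\check u-\bar u$. By (3.6), $\int|m|(|e|+e^2/r)\le cr$. Hölder's inequality on the interval between $\bar u$ and $\bar u+e$ shows that

$$|h(\bar u+e)-h(\bar u)|\le(|e|+e^2/r)^{1/p'}H(\bar u)^{1/p}.$$

We integrate against $|m|$ and use Hölder's inequality once more. Then (4.3) gives

$$r^2\le c\varepsilon^2+c\|h'\|_p\,r^{1-(1-\gamma)/p}.$$

The assertion follows because $\varepsilon\le c\|h'\|_p\le c$. □

**5.3. Stability in the negative norm.** Let $\bar w=\Phi(\bar u)$. For $X\in L^2(\Omega_T)^d$ define

$$\|X\|_*=\|X\|_{L^2(\Omega_T)}+\sup_\varphi\int_I\Big|\int_\Omega X\cdot\nabla\varphi\,dx\Big|\,dt\in[0,\infty].$$

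The supremum is over all $\varphi\in L^2(I;V)$ with $|\varphi|\le|y|$ for some $y$ in the unit ball of $\mathcal E$. It measures the divergence and the boundary flux of $X$. For $f\in L^1(\Omega_T)$ let

$$\mathcal K(f,r)=\inf_{\|X\|_*<\infty}\big\{\|f-X\cdot\nabla\bar w\|_{L^1(\Omega_T)}+r\|X\|_*\big\}.$$

This quantity is nondecreasing in $r$ and at most $\|f\|_{L^1}$. Its decay as $r\to0$ describes how well $f$ can be divided by $\nabla\bar w$.

**Lemma 5.4.** *For bounded continuous $g\colon\mathbb R\to\mathbb R$ and $y\in\mathcal E$,*

$$\int_I\Big|\int_\Omega f\,[g(\bar w+y)-g(\bar w)]\,dx\Big|\,dt\le2\|g\|_\infty\,\mathcal K(f,\|y\|_{\mathcal E}).$$

*Proof.* The function $\varphi=\int_{\bar w}^{\bar w+y}g(s)\,ds$ belongs to $L^2(I;V)$. It satisfies $|\varphi|\le\|g\|_\infty|y|$ and

$$[g(\bar w+y)-g(\bar w)]\nabla\bar w=\nabla\varphi-g(\bar w+y)\nabla y.$$

Hence the part $X\cdot\nabla\bar w$ of $f$ contributes at most $\|g\|_\infty\|y\|_{\mathcal E}\|X\|_*$. The rest contributes at most $2\|g\|_\infty\|f-X\cdot\nabla\bar w\|_{L^1}$. □

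**Theorem 5.5.** *Suppose that $\partial_t\bar u\in L^4(I;L^2)$, and let $\mathcal K(r)=\mathcal K(m,r)+\mathcal K(\partial_t\bar u,r)$. If $\mathcal K(r)\le cr^\theta$ for some $\theta\in(0,1]$ and all $r>0$, then for all $\tilde\xi\in\Xi$*

$$\|\tilde q-\bar q\|_\Lambda+\|\tilde\xi(\tilde u)\nabla\tilde u-\xi(\bar u)\nabla\bar u\|_{L^2(\Omega_T)}\le c\,\varepsilon^{1/(2-\theta)}.\tag{5.3}$$

*If the bound on $\mathcal K$ is replaced by $\nabla\bar u\ne0$ almost everywhere, the left-hand side is $o(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* *Step 1: Relative energy.* Let $u$ be a $\tilde\xi$-state for $\bar q+\eta\in Q_{ad}$. Put

$$y=\tilde\Phi(u)-\bar w,\qquad u^\sharp=\tilde\Phi^{-1}(\bar w),\qquad g=h\circ\tilde\Phi^{-1}.$$

Then $\|g\|_\infty=\varepsilon$ and $y(0)=h(u_0)$. Moreover,

$$\xi_\bullet|u-\bar u|\le|y|+\varepsilon,\qquad\xi_\bullet|u^\sharp-\bar u|\le\varepsilon.\tag{5.4}$$

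Let $\Psi(s)=\int_0^s\tilde\Phi$, with convex conjugate $\Psi^*$, and define

$$\mathcal G(t)=\int_\Omega\big(\Psi(u)+\Psi^*(\bar w)-u\bar w\big)\,dx=\int_\Omega\int_{u^\sharp}^u(\tilde\Phi(s)-\bar w)\,ds\,dx.$$

The inner integral lies between $y^2/(2\xi^\bullet)$ and $y^2/(2\xi_\bullet)$. In particular, $\mathcal G(0)\le c\varepsilon^2$.

We have $u\in W$ and $\partial_t\bar w=\xi(\bar u)\partial_t\bar u\in L^2(\Omega_T)$. By the chain rule, $\mathcal G$ is absolutely continuous with

$$\mathcal G'=\langle\partial_tu,y\rangle-\int_\Omega(u-u^\sharp)\,\xi(\bar u)\,\partial_t\bar u\,dx .$$

Now $\partial_tu=\partial_t\bar u-Ay+B\eta$. Since $y=\tilde\Phi(u)-\tilde\Phi(u^\sharp)$, we also have

$$y-\xi(\bar u)(u-u^\sharp)=R(u-\bar u)-R(u^\sharp-\bar u)+g(\bar w+y)-g(\bar w).$$

With (3.4) and (5.4), it follows that

$$\mathcal G'+\langle Ay,y\rangle\le\langle B\eta,y\rangle+c\|\partial_t\bar u\|_{L^2}\big(\|y\|_{L^4}^2+\varepsilon^2\big)+\Big|\int_\Omega\partial_t\bar u\,[g(\bar w+y)-g(\bar w)]\,dx\Big|.$$

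By (2.1), for every $\kappa>0$,

$$\|\partial_t\bar u\|_{L^2}\|y\|_{L^4}^2\le\kappa\|y\|_V^2+c_\kappa\|\partial_t\bar u\|_{L^2}^4\|y\|_{L^2}^2.$$

Ellipticity, Gronwall's inequality and Lemma 5.4 give

$$\|y\|_{\mathcal E}^2\le c\big(\|\eta\|_\Lambda^2+\varepsilon^2+\varepsilon\,\mathcal K(\partial_t\bar u,\|y\|_{\mathcal E})\big).\tag{5.5}$$

*Step 2: Optimality.* Let $\tilde y$ and $\check y$ correspond to $\tilde u$ and $\check u$, and put $N=\|\tilde q-\bar q\|_\Lambda+\|\tilde y\|_{\mathcal E}+\|\check y\|_{\mathcal E}$. This bounds the left-hand side of (5.3). As $h(\tilde u)-h(\check u)=g(\bar w+\tilde y)-g(\bar w+\check y)$, Lemmas 4.2 and 5.4 yield

$$\|\tilde q-\bar q\|_\Lambda^2\le c\varepsilon^2+c\varepsilon\,\mathcal K(m,N).$$

Combining this with (5.5) for both states, we obtain

$$N^2\le c\varepsilon^2+c\varepsilon\,\mathcal K(N),\tag{5.6}$$

which proves (5.3).

If $\nabla\bar u\neq0$ almost everywhere, the functions $X\cdot\nabla\bar w$ with $X\in C_c^\infty(\Omega_T)^d$ are dense in $L^1(\Omega_T)$ by the Hahn–Banach theorem. Hence $\mathcal K(r)\to0$ as $r\to0$. Now (5.6) gives first $N\le c\sqrt\varepsilon$ and then $N=o(\sqrt\varepsilon)$. □

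**Corollary 5.6.** *Suppose that $\partial\Omega$ and $\mu$ are Lipschitz, and that*

*(a) $\bar w\in L^\infty(I;C^{1,1}(\overline\Omega))$, and its conormal derivative vanishes on $I\times\Gamma_N$;*

*(b) $m,\partial_t\bar u\in L^\infty(\Omega_T)\cap L^2(I;W^{1,3})$;*

*(c) $|\nabla\bar u(t,x)|\ge c^{-1}\operatorname{dist}(x,S_t)$ for nonempty finite sets $S_t\subset\mathbb R^d$ of uniformly bounded cardinality.*

*Then (5.3) holds with right-hand side $c\varepsilon$ if $d=3$, and with $c_\alpha\varepsilon^\alpha$ for every $\alpha<1$ if $d=2$.*

*Proof.* For $f\in\{m,\partial_t\bar u\}$ and $0<r\le1$, set

$$X=\frac{f\,\mu\nabla\bar w}{\mu\nabla\bar w\cdot\nabla\bar w+r^2},\qquad\omega=\frac1{|\nabla\bar w|+r}.$$

The normal component of $X$ vanishes on $\Gamma_N$, and

$$|f-X\cdot\nabla\bar w|\le cr\omega,\qquad|X|\le c\omega,\qquad|\nabla\cdot X|\le c(|\nabla f|\,\omega+\omega^2).$$

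Choose $\beta=6/5$ if $d=3$, and any $\beta\in(1,6/5]$ if $d=2$. Then $V\hookrightarrow L^{\beta'}$, and integration by parts gives

$$\|X\|_*\le c\big(1+\|\omega\|^2_{L^\infty(I;L^{2\beta})}\big).$$

By (c), the right-hand side is bounded if $d=3$ and is at most $cr^{2/\beta-2}$ if $d=2$. In both cases $\|\omega\|_{L^1(\Omega_T)}\le c$. Theorem 5.5 thus applies with $\theta=1$ and $\theta=2/\beta-1$, respectively. □

**Example 5.7** (Noisy tables). Divide $[-M,M]$ into $n\ge2$ equal cells. On each cell let $\tilde\xi$ be the midpoint value of $\xi$ plus a centered random error. Assume that the errors are independent and small enough that $\tilde\xi\in\Xi$. They need not tend to zero, so $\tilde\xi$ need not converge in any $L^p$ norm.

Apply Hoeffding's inequality to all blocks of consecutive cells. With probability at least $1-1/n$, it gives

$$|h(a)-h(b)|\le c/n+c\sqrt{|a-b|\log n/n}\qquad\text{for all }a,b.$$

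Theorem 4.3 then bounds the control error by $c(\log n/n)^{1/3}$. Doob's inequality gives $\mathbb E\,\varepsilon^2\le c/n$. In the three-dimensional case of Corollary 5.6, the error is therefore $O(n^{-1/2})$ in probability.

## 6. Sharpness of the exponents

All examples use the same data, except for a Lipschitz profile $U=U(x_1)$. Let $\Omega=(-2,2)\times(0,1)^{d-1}$, $\Gamma_N=\partial\Omega$, $T=1$, $\mu=\mathrm{Id}$ and $\xi=1$. The controls are $q\in\mathbb R^2$, with

$$Q_{ad}=\{1\}\times[-1,1],\qquad Bq=q_1AU+q_2,\qquad u_0=U.$$

Then $S(q)=U+q_2t$. Choose $\phi=\phi(x_1)\in C_c^\infty(-2,2)$ with mean zero and $-\phi''=1$ on $[-1,1]$, and put $\hat u=U-\phi+(1-t)\phi''$. Since $U-\hat u$ has spatial mean zero,

$$j(q)=j(1,0)+c_0q_2^2,\qquad c_0=\tfrac\lambda2+\tfrac23.$$

Hence Assumptions 1–4 hold with $\bar q=(1,0)$ and $r_0=1$. We have $\bar u=U$, $\bar z=(1-t)\phi$ and $m=-(1-t)\phi''$. In particular, $m=1-t$ for $|x_1|\le1$.

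We use the following criterion for a family of perturbations indexed by $r\to0$. Suppose that, uniformly for $q=(1,r\eta)$ with $|\eta|\le\eta_0$ and associated perturbed states $u$,

$$r^{-2}\big(j(q)-J(u,q)\big)\to F(\eta),\tag{6.1}$$

where $F$ is continuous and $F(\eta_0)-F(0)>c_0\eta_0^2$. For small $r$, the choice $\eta=\eta_0$ then costs less than every $\eta$ in a fixed neighborhood of $0$. Consequently, all solutions satisfy $\|\tilde q-\bar q\|_\Lambda\ge r/c$.

**Example 6.1** (An active plateau). Let $U=(|x_1|-1)_+$. The direction $(0,1)$ is critical and has linearized state $t$. Since $m>0$ on $\{\bar u=0\}$, this plateau is active. By Theorem 5.2, no exponent in (1.3) can be increased.

**Example 6.2** (Theorem 5.3 is sharp for $0<\gamma<1$). Let $\mathsf C$ be the Cantor function of the symmetric Cantor set in $[0,1]$ with ratio $\beta=2^{-1/\gamma}$, extended by constants. Let $U$ be the inverse of $a\mapsto a+\mathsf C(a)-1$. It is Lipschitz and strictly increasing. The image of $dx_1$ under $U$ is $da+d\mathsf C$, so (5.2) holds. The singular part comes from $|x_1|\le1$.

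For $r=\beta^n$, the $n$-th generation of the Cantor set consists of $r^{-\gamma}$ intervals $[a_i,a_i+r]$. Their gaps have length at least $4\eta_0r$ for a fixed $\eta_0\in(0,1]$. Take $\psi\in C_c^\infty(-2\eta_0,1+2\eta_0)$ with $\psi(s)=\kappa s$ on $[-\eta_0,1+\eta_0]$, and set

$$h(s)=r^2\sum_i\psi\big((s-a_i)/r\big).$$

Then $\varepsilon\le cr^2$, $\|h'\|_\infty\le cr$, $\|h\|_1\le cr^{3-\gamma}$, and $\|h'\|_p\le cr^{(p+1-\gamma)/p}$. By (4.2) and (3.5),

$$j(q)-J(u,q)=\int m\,h(U+r\eta t)+O(r^3)=\int_0^1(1-t)\int_0^1h(a+r\eta t)\,d\mathsf C(a)\,dt+o(r^2).$$

Thus (6.1) holds with $F(\eta)=\kappa(1/4+\eta/6)$. For large $\kappa$ the criterion gives

$$\|\tilde q-\bar q\|_\Lambda\ge c^{-1}\|\tilde\xi-\xi\|_p^{p/(p+1-\gamma)}.$$

The example also shows that the rate $\sqrt\varepsilon$ can be attained without any plateau.

**Example 6.3** (Theorem 5.5 is sharp for $0<\theta<1$). Let $U=\operatorname{sgn}(x_1)|x_1|^{1/\theta}$. We first check the hypothesis. Let $\chi$ be smooth, with $\chi=0$ on $[-\frac12,\frac12]$ and $\chi=1$ outside $[-1,1]$. For $0<\ell\le1$, let $X$ point in the $x_1$-direction with component $m\chi(x_1/\ell)/U'$. Then

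$$\|m-X\cdot\nabla U\|_{L^1}\le c\ell,\qquad\|X\|_{L^\infty}+\int_{-2}^2\sup_t|\nabla\cdot X|\,dx_1\le c\ell^{1-1/\theta}.$$

The trace inequality on the slices $x_1=\text{const}$ gives $\|X\|_*\le c\ell^{1-1/\theta}$. Since $\partial_t\bar u=0$, the choice $\ell=r^\theta$ yields $\mathcal K(r)\le cr^\theta$.

Now take a nonzero $\psi\ge0$ in $C_c^\infty(2,3)$, and let $h(s)=r^{2-\theta}\psi(s/r)$. Put $\eta_0=1$ and $e=u-S(q)$. The functions $h(S(q))$ and $h'(S(q))$ are supported in $0<x_1<cr^\theta$. By (3.5),

$$\|e\|_{L^2}\le c\|h(S(q))\|_{L^2}+cr^{1-\theta}\|e\|_{L^2},$$

so $\|e\|_{L^2}\le cr^{2-\theta/2}$ for small $r$. Taylor's formula gives

$$\int|h(u)-h(S(q))|\le\|h'(S(q))\|_{L^2}\|e\|_{L^2}+\|h''\|_\infty\|e\|_{L^2}^2\le cr^{3-\theta}.$$

By (4.2) and the substitution $a=U/r+\eta t$, the limit (6.1) holds with

$$F(\eta)=\theta\int_0^1(1-t)\int_2^3\psi(a)(a-\eta t)^{\theta-1}\,da\,dt.$$

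This function is strictly increasing. After multiplying $\psi$ by a large constant, the criterion gives $\|\tilde q-\bar q\|_\Lambda\ge c^{-1}\varepsilon^{1/(2-\theta)}$.

**Example 6.4** (Laws depending on $x$). Let $U=x_1$, and take $\psi\in C_c^\infty(\mathbb R)$ with $\psi(s)=\kappa s$ on $[-1,1]$. Consider the equi-Lipschitz coefficients

$$\tilde\xi(x,s)=1+r^2\phi'(x_1)\,\psi\big((s-x_1)/r\big).$$

States and minimizers exist by the argument of Proposition 3.1. For $e=u-S(q)$, the energy estimate gives $\|e\|_{\mathcal E}\le cr^2$. Testing the equation for $e$ with $\bar z$, we find for $|\eta|\le1$

$$j(q)-J(u,q)=r^2\int\phi'\,\psi(\eta t+e/r)\,\nabla u\cdot\nabla\bar z+O(r^3)=\frac{\kappa\eta r^2}{6}\int_{-2}^2(\phi')^2\,dx_1+O(r^3).$$

For large $\kappa$ the criterion gives $\|\tilde q-\bar q\|_\Lambda\ge c^{-1}\|\tilde\xi-1\|_{L^\infty}^{1/2}$. The square root in (1.2) therefore cannot be removed for perturbations that also depend on $x$.

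## Appendix A. Maximal parabolic regularity in nondivergence form

We use two known results. First, let a bounded analytic semigroup on $L^2$ of a measure space be contractive on every $L^\tau$, $1\le\tau\le\infty$. Then its negative generator has maximal parabolic regularity on $L^\tau$ for $1<\tau<\infty$ [15], for every time exponent in $(1,\infty)$ [12]. Second, let $D\hookrightarrow X$ densely, and let $t\mapsto L(t)\in\mathcal L(D,X)$ be continuous on $[0,T]$. If each $L(t)$ has maximal parabolic regularity with domain $D$, then so does the nonautonomous operator [2, Theorem 7.1].

*Proof of Lemma 3.2.* *Step 1: Frozen coefficients.* Let $\beta\in C(\overline\Omega)$ be strictly positive. On $L^2(\Omega,dx/\beta)$ consider the form

$$(z,\varphi)\mapsto\int_\Omega(\mu^{\mathsf T}\nabla z\cdot\nabla\varphi+z\varphi)\,dx,\qquad z,\varphi\in V.$$

Its operator is $\beta(A^*+1)$ with domain $D_2$, and its semigroup is bounded analytic and exponentially stable. The coefficients are real and $V$ is stable under truncation. By the invariance criteria in [18, Chapters 2 and 4], the semigroup and its adjoint are $L^\infty$-contractive. The semigroup is therefore contractive on every $L^\tau(\Omega,dx/\beta)$. For $1<\tau<\infty$ it has maximal parabolic regularity, and it is exponentially stable by interpolation.

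On bounded functions, the inverse of its negative generator is $f\mapsto(A^*+1)^{-1}(f/\beta)$. By density this remains true on $L^\tau$. Thus the negative generator is $\beta(A^*+1)$ with domain $D_\tau$, and this domain does not depend on $\beta$. Subtracting the bounded operator $\beta$ preserves maximal regularity on $I$.

*Step 2: Time dependence and uniformity.* For $b\in\mathcal B$, the map $t\mapsto b(T-t)A^*\in\mathcal L(D_\tau,L^\tau)$ is continuous. The second result above gives unique solvability of (3.2). The isomorphism $-\partial_t+bA^*$ depends continuously on $b\in C(\overline{\Omega_T})$, and so does its inverse. Compactness of $\mathcal B$ gives the uniform bound. □

## References

[1] H. W. Alt and S. Luckhaus, Quasilinear elliptic-parabolic differential equations, *Math. Z.*, **183** (1983), 311–341.

[2] H. Amann, Maximal regularity for nonautonomous evolution equations, *Adv. Nonlinear Stud.*, **4** (2004), 417–430.

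[3] Ph. Bénilan and M. G. Crandall, The continuous dependence on $\varphi$ of solutions of $u_t-\Delta\varphi(u)=0$, *Indiana Univ. Math. J.*, **30** (1981), 161–177.

[4] V. I. Bogachev, *Differentiable measures and the Malliavin calculus*, American Mathematical Society, 2010.

[5] L. Bonifacius and I. Neitzel, Second order optimality conditions for optimal control of quasilinear parabolic equations, *Math. Control Relat. Fields*, **8** (2018), 1–34. Numbering refers to INS Preprint 1705.

[6] J. F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems*, Springer, 2000.

[7] E. Casas and K. Chrysafinos, Analysis and optimal control of some quasilinear parabolic equations, *Math. Control Relat. Fields*, **8** (2018), 607–623.

[8] C. Clason, V. H. Nhu and A. Rösch, Optimal control of a non-smooth quasilinear elliptic equation, arXiv:1810.08007.

[9] C. Clason, V. H. Nhu and A. Rösch, Numerical analysis of a nonsmooth quasilinear elliptic control problem: I. Explicit second-order optimality conditions, arXiv:2203.16865.

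[10] B. Cockburn and G. Gripenberg, Continuous dependence on the nonlinearities of solutions of degenerate parabolic equations, *J. Differential Equations*, **151** (1999), 231–251.

[11] G. Dong, M. Hintermüller and K. Papafitsoros, Optimization with learning-informed differential equation constraints and its applications, arXiv:2008.10893.

[12] G. Dore, $L^p$ regularity for abstract differential equations, in *Functional analysis and related topics, 1991*, Lecture Notes in Math. 1540, Springer, 1993, 25–38.

[13] F. Hoppe and I. Neitzel, Optimal control of quasilinear parabolic PDEs with state-constraints, *SIAM J. Control Optim.*, **60** (2022), 330–354.

[14] J. Kim and D. Pollard, Cube root asymptotics, *Ann. Statist.*, **18** (1990), 191–219.

[15] D. Lamberton, Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$, *J. Funct. Anal.*, **72** (1987), 252–262.

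[16] X. Liu, M. Wang and X. Zhang, Optimal control problems with state constraints for quasi-linear parabolic equations and their linear approximations, arXiv:2612.38799.

[17] H. Meinlschmidt and J. Rehberg, Hölder-estimates for non-autonomous parabolic problems with rough data, *Evol. Equ. Control Theory*, **5** (2016), 147–184.

[18] E. M. Ouhabaz, *Analysis of heat equations on domains*, Princeton University Press, 2005.

[19] J. L. Vázquez, *The porous medium equation: mathematical theory*, Oxford University Press, 2007.
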